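# Minimax Estimation of the Linear Multiplier in Stochastic Differential Equations Driven by α-Stable Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the equation $dX_t=\theta(t)X_t\,dt+\epsilon\,dZ_t$, where $Z$ is an $\alpha$-stable process and $\theta(\cdot)$ has Hölder smoothness $\rho$. We find the order of the minimax risk for the multiplier and for the trend, jointly in the noise level $\epsilon$ and the number $n$ of observations, for every power $p\ge1$ of the pointwise and of the uniform loss. Some of the lower bounds exclude totally skewed noise. The known kernel rate $\epsilon^{\rho/(\rho+1-1/\alpha)}$ can be beaten if and only if $n\epsilon^{1/(\rho+1-1/\alpha)}\to\infty$. Visits of the process to the origin change the pointwise rate at $p=1+1/(2\rho)$ and produce a new rate in the uniform norm, which is attained without knowledge of $\rho$.

**Keywords and phrases:** Stochastic differential equation; Linear multiplier; Trend; Stable Lévy process; Minimax rate; Sign test; Adaptive estimation.

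AMS Subject classification (2020): Primary 62G05, 62M05; Secondary 60G52, 62C20.

## 1 Introduction

On a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},P)$, let $Z$ be a Lévy process with
$$E\exp(iuZ_t)=\exp\{-t|u|^\alpha(1-i\beta\,\mathrm{sgn}(u)\tan(\alpha\pi/2))\},$$
where $1<\alpha<2$ and $-1\le\beta\le1$ are known. Let $X$ solve
$$dX_t=\theta(t)X_t\,dt+\epsilon\,dZ_t,\qquad X_0=x_0\ne0,\quad 0\le t\le 1, \tag{1.1}$$
with $0<\epsilon\le1$. Any other finite horizon reduces to this one by scaling. We wish to estimate the multiplier $\theta(t)$ and the trend
$$J(t)=\theta(t)x_t,\qquad x_t=x_0\exp\Big(\int_0^t\theta(s)\,ds\Big),$$
from the values of $X$ at the times $t_i=i/n$, $0\le i\le n$. If the whole path is recorded, $n$ is at our disposal.

Kernel estimation under small Brownian noise is treated in Kutoyants (1994), and under small stable noise in Zhang et al. (2019). Prakasa Rao (2021) studied (1.1) with the whole path observed. For smoothness $\rho$, his Theorem 4.2 bounds the mean absolute error for $J(t)$ by $C\epsilon^{\rho/(\rho+1-1/\alpha)}$ (with $\rho=k+1$ there), and his Theorem 6.1 gives the larger bound $C\epsilon^{(\rho+1-\alpha)/\rho}$ for $\theta(t)$. We know of no sharper bounds, and of no lower bounds, for this model. Later work carries the kernel method over to other noises; see Prakasa Rao (2026) and its references. Long and Qian (2013) estimate a state-dependent drift in the ergodic case. For a finite-dimensional drift parameter and fixed $\epsilon$, the rate $n^{1/2-1/\alpha}$ appears in the likelihood theory of Clément and Gloter (2015). It is attained by least absolute deviations in Kulyk and Masuda (2026), following Masuda (2010). Akashi et al. (2022) use local least absolute deviations for locally stationary heavy-tailed autoregressions.

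Put $N=n^{2/\alpha-1}$. We prove in Theorems 4.1 and 4.2 that the minimax mean absolute error, for both $\theta(t)$ and $J(t)$, has the order
$$n^{-\rho}+(\epsilon^2/N)^{\rho/(2\rho+1)}. \tag{1.2}$$
Thus about $\epsilon^{-1/(\rho+1-1/\alpha)}$ observations already give the better of the two rates of Prakasa Rao (2021) for both targets. More observations give a faster rate, and the noise need not be small.

The order (1.2) is what the parametric theory suggests, but it is not the correct order for other losses. The path says little about $\theta(t)$ while it is near zero, and one jump can take it there. This adds a third term to the $p$-th moment of the error when $p\ge1+1/(2\rho)$, for example to the mean squared error when $\rho\ge1/2$. In the uniform norm it adds a term for every $p$ (Theorem 6.1). For fixed $\epsilon$ and $|\beta|<1$, the minimax rate in the uniform norm is
$$\big((\log n)^{1+2/\alpha}/N\big)^{\rho/(2\rho+1+2/\alpha)},$$
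which is slower than (1.2) by a power of $n$. All upper bounds, and the lower bound in (1.2), hold for every $\beta$. The additional terms are shown to be necessary when $|\beta|<1$. We do not study sharp constants or computational cost.

Several ideas are borrowed. Multiscale sign tests are used by Dümbgen (2007), block medians by Brown et al. (2008), and the choice of a smoothest function in a confidence region by Davies et al. (2009). The comparison of scales is in the spirit of Lepski (1990). The effect of a degenerate or random amount of local information is studied by Gaïffas (2005) and Delattre and Gaïffas (2011). The reduction of lower bounds to testing is standard (cf. Tsybakov (2009)).

## 2 Lévy processes

We use the following classical facts (cf. Zolotarev (1986), Samorodnitsky and Taqqu (1994)). If $g\ge0$ is bounded and nonrandom, then $\int_s^tg\,dZ$ is independent of $\mathcal F_s$ and has the law of $(\int_s^tg^\alpha)^{1/\alpha}Z_1$. The density $f$ of $Z_1$ is smooth and strictly positive on the real line. If $|\beta|<1$, then $f(x)\ge c(1+|x|)^{-1-\alpha}$.

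For probability measures $P,Q$, let $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, let $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$, and let $P\wedge Q$ be the measure whose density is the smaller of the two densities. Then
$$\mathrm{TV}\le\mathrm{Hel},\qquad (P\wedge Q)(B)\ge P(B)-\mathrm{TV}(P,Q). \tag{2.1}$$
If two Markov chains start at the same point and their transition laws satisfy $\mathrm{Hel}^2\le d$ at every state and time, then the laws of their first $m$ steps satisfy $\mathrm{Hel}^2\le md$. This follows by integrating $\sqrt{dP\,dQ}$ one coordinate at a time.

**Lemma 2.1:** *(a) $|f^{(j)}(x)|\le C(1+|x|)^{-1-\alpha-j}$ for $j=0,1,2$.*

*(b) For $\sigma,\sigma'>0$, the laws of $\mu+\sigma Z_1$ and $\mu'+\sigma'Z_1$ satisfy*
$$\mathrm{Hel}^2\le C\{(\mu-\mu')^2/\sigma^2+\log^2(\sigma/\sigma')\}.$$

**Proof of (a):** It suffices to take $x\ge1$, since $-Z$ is also stable. We have $\pi f(x)=\mathrm{Re}\int_0^\infty e^{-iux-\lambda_0u^\alpha}du$ with $\mathrm{Re}\,\lambda_0=1$. Turn the ray of integration through a small negative angle. On the new ray $\int e^{-iux}du=1/(ix)$ is imaginary. So $e^{-\lambda_0u^\alpha}$ may be replaced by $e^{-\lambda_0u^\alpha}-1$, whose modulus is at most $|\lambda_0||u|^\alpha$. Since $|e^{-iux}|\le e^{-c|u|x}$ on this ray, differentiation under the integral gives (a).

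**Proof of (b):** Let $M=C(1+|x|)^{-3-\alpha}$ with $C$ large. By (a),
$$0\le f(x+y)\le f(x)+yf'(x)+My^2\quad\text{for } |y|\le(1+|x|)/2,$$
and $y=\pm\sqrt{f(x)/M}$ lies in this range. Hence $f'(x)^2/f(x)\le4M$ and $\int(1+x^2)f'^2/f<\infty$. The derivatives of the square root of the density of $\mu+\sigma Z_1$ with respect to $\mu$ and $\log\sigma$ therefore have $L^2$ norms at most $C/\sigma$ and $C$. Integrating them proves (b). ∎

## 3 Preliminaries

Write $\rho=j+\gamma$ with $j\ge0$ an integer and $0<\gamma\le1$. Let $\|\cdot\|$ be the uniform norm on $[0,1]$. The class $\Theta=\Theta_\rho(L)$ consists of the functions with
$$\|\theta\|\le L,\qquad|\theta^{(j)}(t)-\theta^{(j)}(s)|\le L|t-s|^\gamma .$$
Fix $p\ge1$ and an integer $k\ge\rho-1$, and put $D=4k+2$. Throughout, $n\ge3$ and $\ell=\log n$. The positive constants $c,C$ may depend on $\alpha,\beta,\rho,L,p,k,x_0$, but never on $n$, $\epsilon$ or $\theta$. In Lemmas 3.1 and 3.3 they depend only on $\alpha,\beta,L$.

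Let $Y=X/\epsilon$ and $\underline Y=\min_i|Y_{t_i}|$. Solving (1.1), we get for $s<t$
$$Y_t=a_{s,t}Y_s+\sigma_{s,t}\,\xi,\qquad a_{s,t}=\exp\int_s^t\theta,\qquad\sigma_{s,t}^\alpha=\int_s^ta_{r,t}^\alpha\,dr, \tag{3.1}$$
where $\xi$ has density $f$ and is independent of $\mathcal F_s$. Both $a_{s,t}$ and $\sigma_{s,t}(t-s)^{-1/\alpha}$ lie in $[e^{-L},e^L]$. For $(s,t)=(t_{i-1},t_i)$ we write $a_i,\sigma_i,\xi_i$.

Let $g_{s,t}(z,y)$ be the transition density of $Y$, and put $c_1=e^{-L}/2$. By Lemma 2.1(a),
$$g_{s,t}(z,y)\le C(t-s)^{-1/\alpha};\qquad g_{s,t}(z,y)\le C(t-s)|z|^{-1-\alpha}\ \text{ if }|y|\le c_1|z|. \tag{3.2}$$
If $|\beta|<1$ and $t-s$ is bounded away from zero, then
$$g_{s,t}(z,y)\ge c(1+|z|)^{-1-\alpha}\quad\text{for }|y|\le2e^L. \tag{3.3}$$
Gronwall's lemma gives
$$\sup_{s\le r\le t}|Y_r|\le e^L\Big(|Y_s|+\sup_{s\le r\le t}|Z_r-Z_s|\Big). \tag{3.4}$$

Let $\mathcal H=\{1/n,2/n,4/n,\dots\}\cap(0,1]$. A *block* of length $h\in\mathcal H$ is an interval $I=[rh,(r+1)h]\subset[0,1]$ with $r$ an integer. There are at most $2n$ blocks in all. We write $i\in I$ when $[t_{i-1},t_i]\subset I$; there are $m=nh$ such indices. The symbol $P_z$ denotes probability given that $Y=z$ at the left end of $I$. For $u>0$, put
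$$V(u)=\#\{i\in I:|Y_{t_{i-1}}|<u\},\qquad\pi_z(u)=\max_{i\in I}P_z(|Y_{t_{i-1}}|<u).$$

**Lemma 3.1:** $P_z(V(u)\ge m/2)\le C\pi_z(u)\exp\{-c\min(m,hu^{-\alpha})\}$.

**Proof:** By (3.2) there is $C_0$ such that $P(|Y_t|<u\mid\mathcal F_s)\le1/6$ whenever $t-s\ge C_0u^\alpha$. Let $d$ be the smallest of $1,2,4,\dots$ with $d\ge C_0nu^\alpha$. Then $m'=m/d\ge c\min(m,hu^{-\alpha})$. If $m'<1$, the bound $2\pi_z(u)$ from Markov's inequality suffices.

Otherwise split the indices into $d$ residue classes modulo $d$, each of size $m'$, and let $V'$ be the contribution of one class to $V(u)$. Summing over the nonempty subsets $S$ of this class,
$$E_z(4^{V'}-1)=\sum_S3^{|S|}P_z(|Y_{t_{i-1}}|<u\text{ for all }i\in S)\le\pi_z(u)\sum_S3^{|S|}6^{1-|S|}\le6\pi_z(u)(3/2)^{m'}.$$
By convexity the same bound holds for $E_z(4^{V(u)/d}-1)$. If $V(u)\ge m/2$, then $4^{V(u)/d}-1\ge2^{m'-1}$. The probability is therefore at most $12\pi_z(u)(3/4)^{m'}$. ∎

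We now define the test on which both of our estimators are based. Let $\tau=P(Z_1>0)\in(0,1)$ and $e_i=\mathrm{sgn}(X_{t_{i-1}})$, which is almost surely nonzero. Put $\tau_i=\tau$ if $e_i=1$, and $\tau_i=1-\tau$ otherwise. For a continuous function $\vartheta$, the signed residual
$$R_i(\vartheta)=e_iX_{t_i}-|X_{t_{i-1}}|\exp\int_{t_{i-1}}^{t_i}\vartheta$$
is decreasing in $\vartheta$. We say that $\vartheta$ *fits $I$ with tolerance* $\delta>0$ if
$$\#\{i\in I:R_i(\vartheta-\delta)>0\}>\sum_{i\in I}\tau_i,\qquad\#\{i\in I:R_i(\vartheta+\delta)<0\}>\sum_{i\in I}(1-\tau_i). \tag{3.5}$$
The set of such $\vartheta$ is open in the uniform norm. For an interval $W$, let $d_W(\vartheta)$ be the uniform distance on $W$ from $\vartheta$ to the polynomials of degree at most $k$. By Taylor's formula, $d_W(\theta)\le L|W|^\rho$ for $\theta\in\Theta$.

**Lemma 3.2:** *Let $W\subset[0,1]$ have length $Dh$, where $h\in\mathcal H$. If the continuous functions $\theta$ and $\vartheta$ both fit every block of length $h$ in $W$ with tolerance $\delta$, then*
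$$\sup_W|\vartheta-\theta|\le C\{\delta+d_W(\theta)+d_W(\vartheta)\}.$$

**Proof:** Suppose that $\vartheta-\theta\ge2\delta$ throughout such a block. Then $R_i(\vartheta-\delta)\le R_i(\theta+\delta)$ on it, so the sets $\{i:R_i(\vartheta-\delta)>0\}$ and $\{i:R_i(\theta+\delta)<0\}$ are disjoint. By (3.5) their sizes add up to more than $m$, a contradiction. The same holds with $\theta$ and $\vartheta$ exchanged. So each block contains a point where $|\vartheta-\theta|<2\delta$.

Every interval of length $2h$ in $W$ contains a block. We can therefore find $k+1$ such points at mutual distances at least $2h$. Apply Lagrange's interpolation formula at these points to the difference of the best polynomial approximations of $\vartheta$ and $\theta$. The Lagrange basis polynomials are bounded by $(D/2)^k$ on $W$, and the result follows. ∎

**Lemma 3.3:** *Let $\theta$ be the true multiplier and $I$ a block of length $h$.*

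*(a) For nonrandom $0<\delta\le1$ and $u>0$,*
$$P_z\big(\theta\text{ does not fit }I\text{ with tolerance }\delta,\ V(u)<m/2\big)\le2\exp\{-c\min(m,Nh\delta^2u^2)\}.$$

*(b) Let $v>0$ be nonrandom. Outside an event of probability at most $2(1+v^2)^{-cm}$, $\theta$ fits $I$ with every tolerance $\delta\le1$ such that $\delta n^{1/\alpha-1}\underline Y\ge v$.*

**Proof of (a):** Put $v_i=\delta n^{1/\alpha-1}|Y_{t_{i-1}}|$ and $c_0=e^{-2L}/2$. By (3.1),
$$R_i(\theta-\delta)\ge\epsilon\sigma_i(e_i\xi_i+c_0v_i),\qquad R_i(\theta+\delta)\le\epsilon\sigma_i(e_i\xi_i-c_0v_i). \tag{3.6}$$
Since $f$ is positive, $P(e_i\xi_i>-c_0v_i\mid\mathcal F_{t_{i-1}})\ge\tau_i+c\min(1,v_i)$. If $V(u)<m/2$, at least half of the $v_i$ are at least $v=\delta n^{1/\alpha-1}u$. Failure of the first condition in (3.5) then forces the sum of the conditionally centred indicators of the events $\{e_i\xi_i>-c_0v_i\}$ to be at most $-cm\min(1,v)$. By the Azuma–Hoeffding inequality this has probability at most $\exp\{-cm\min(1,v^2)\}$. The second condition is handled in the same way, and $mv^2=Nh\delta^2u^2$.

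**Proof of (b):** By (3.6), we may take as the exceptional event
$$\Big\{\#\{i\in I:e_i\xi_i>-c_0v\}\le\sum\tau_i\Big\}\cup\Big\{\#\{i\in I:e_i\xi_i<c_0v\}\le\sum(1-\tau_i)\Big\}.$$
As in (a), its probability is at most $2\exp\{-cm\min(1,v^2)\}$, which suffices for bounded $v$. On this event at least $\tau_*m$ of the independent variables $|\xi_i|$ are at least $c_0v$, where $\tau_*=\min(\tau,1-\tau)$. Its probability is thus also at most $2^m(Cv^{-\alpha})^{\tau_*m}$, which suffices for large $v$. ∎

For grid points $s<s'$, let $P_z^\theta$ be the law of the values of $Y$ at the grid points of $(s,s']$, given $Y_s=z$.

**Lemma 3.4:** *For each $\eta>0$ there is $\Delta(\eta)>0$ with the following property. Let $\|\theta\|,\|\vartheta\|\le L$, $\|\theta-\vartheta\|\le\delta$ and $w=s'-s$. If $u\ge\max(|z|,w^{1/\alpha})$ and $Nw\delta^2u^2\le\Delta(\eta)$, then $\mathrm{TV}(P^\theta_z,P^\vartheta_z)\le\eta$.*

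**Proof:** Let $B$ be the event that all these values lie in $[-Ku,Ku]$. By (3.4) and scaling, we can choose $K=K(\eta)\ge1$ so that $P_z^\theta(B^c)\le\eta/2$.

Passing from $\theta$ to $\vartheta$ changes $a_i$ and $\log\sigma_i$ by at most $C\delta/n$. By Lemma 2.1(b), and since $u\ge n^{-1/\alpha}$, the two transition laws from a state $|y|\le Ku$ satisfy
$$\mathrm{Hel}^2\le C\delta^2(n^{2/\alpha-2}y^2+n^{-2})\le CK^2\delta^2u^2N/n.$$
Let $Q$ be the law of the chain that moves according to $\vartheta$ from these states and according to $\theta$ from all others. There are $nw$ steps, so $\mathrm{TV}(P_z^\theta,Q)\le CK\sqrt{\Delta}$. The measures $Q$ and $P_z^\vartheta$ agree on $B$, so $\mathrm{TV}(Q,P_z^\vartheta)\le Q(B^c)\le\eta/2+CK\sqrt\Delta$. Now take $\Delta$ small. ∎

## 4 Estimation of the Drift function and the Multiplier at a point

For $t\in[0,1]$ and $\vartheta\in\Theta$, let $H_t(\vartheta)$ be the largest $h\in\mathcal H$ for which $\vartheta$ fails to fit, with tolerance $h^\rho$, some block of length $h$ in $[t-Dh,t+Dh]$. Put $H_t(\vartheta)=0$ if there is no such $h$.

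Fix a sequence that is dense in $\Theta$ for the uniform norm, and let $\vartheta_t$ be its first member that minimizes $H_t$. Since (3.5) is an open condition, $\vartheta_t$ minimizes $H_t$ over all of $\Theta$. Define
$$\hat\theta(t)=\vartheta_t(t),\qquad\hat J(t)=x_0\,\hat\theta(t)\exp\int_0^t\hat\theta(s)\,ds. \tag{4.1}$$
These estimators are jointly measurable in $t$ and the data. They use neither $\epsilon$ nor $p$. The law of the noise enters only through $\tau$, which is $1/2$ in the symmetric case.

Put $p_0=1+1/(2\rho)$ and
$$\psi_p(n,\epsilon)=n^{-\rho p}+\Big(\frac{\epsilon^2}N\Big)^{\frac{\rho p}{2\rho+1}}+\epsilon^{1+\alpha}\zeta_p,\qquad
\zeta_p=\begin{cases}0,&p<p_0,\\ N^{-1/2}\log n,&p=p_0,\\ N^{-\frac{\rho p+1/\alpha}{2\rho+1+2/\alpha}},&p>p_0.\end{cases} \tag{4.2}$$
For $p\ge p_0$ and fixed $\epsilon$, the third term dominates as $n\to\infty$.

**Theorem 4.1:** *For all $n\ge3$ and $0<\epsilon\le1$,*
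$$\sup_{\theta\in\Theta}\ \sup_{0\le t\le1}E_\theta\big(|\hat\theta(t)-\theta(t)|^p+|\hat J(t)-J(t)|^p\big)\le C\psi_p(n,\epsilon).$$

**Theorem 4.2:** *Let $0<t\le1$, and suppose that $p<p_0$ or $|\beta|<1$. There is $c_t>0$ such that, for all $n\ge3$, all $0<\epsilon\le1$ and every statistic $S$ based on $X_{t_0},\dots,X_{t_n}$,*
$$\sup_{\theta\in\Theta}E_\theta|S-\theta(t)|^p\ge c_t\,\psi_p(n,\epsilon).$$
*The same holds with $J(t)$ in place of $\theta(t)$.*

**Theorem 4.3:** *Let $-1\le\beta\le1$, $0<t\le1$ and $n_\epsilon=\epsilon^{-1/(\rho+1-1/\alpha)}$.*

*(a) The minimax mean absolute error for $\theta(t)$, and that for $J(t)$, have the order*
$$\epsilon^{\frac{\rho}{\rho+1-1/\alpha}}\Big\{\Big(\frac{n_\epsilon}n\Big)^{\rho}+\Big(\frac{n_\epsilon}n\Big)^{\frac{(2/\alpha-1)\rho}{2\rho+1}}\Big\}.$$
*They are $o(\epsilon^{\rho/(\rho+1-1/\alpha)})$ if and only if $n/n_\epsilon\to\infty$.*

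*(b) If the whole path is observed, the minimax risk is zero for every $\epsilon$.*

Part (b) reflects the classical singularity of the laws of pure-jump Lévy processes with different drifts (cf. Sato (1999), Section 33). We include it because it explains why the optimal rate has to involve $n$.

## 5 Proofs of Theorems

We use the notation
$$u_h=(Nh^{2\rho+1})^{-1/2},\qquad h_0=(\epsilon^2/N)^{1/(2\rho+1)},\qquad h_1=N^{-1/(2\rho+1+2/\alpha)}.$$
Here $u_h$ is the size that $|Y|$ must have for a change $h^\rho$ in the multiplier to be visible on a block of length $h$.

**Proof of Theorem 4.1:** Take $h=\max(2H_t(\theta),1/n)$. If $Dh\le1$, then $h\in\mathcal H$ and $h>H_t(\theta)\ge H_t(\vartheta_t)$. Lemma 3.2, with $\delta=h^\rho$ and an interval $W$ containing $t$, gives $|\hat\theta(t)-\theta(t)|\le Ch^\rho$. If $Dh>1$, the same inequality holds because the error is at most $2L$.

Let $F_I$ be the event that $\theta$ does not fit $I$ with tolerance $|I|^\rho$. At most $2D$ blocks of each length enter $H_t$, so
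$$E|\hat\theta(t)-\theta(t)|^p\le C\Big\{n^{-\rho p}+h_0^{\rho p}+\sum_{h\in\mathcal H,\ h\ge h_0}h^{\rho p}\max_{|I|=h}P(F_I)\Big\}. \tag{5.1}$$

Fix a block $I$ of length $h$. Put $q=\rho p+3$ and
$$\lambda=\max(1,h^{1/\alpha}/u_h)=\max\{1,(h/h_1)^{\rho+1/2+1/\alpha}\}.$$
Note that $\lambda\ge h/h_1$. For every $u>0$,
$$\exp(-chu^{-\alpha})\le C\min(1,uh^{-1/\alpha})^q\le C\lambda^{-q}\max(1,u/u_h)^q.$$
Lemmas 3.1 and 3.3(a) therefore give
$$P_z(F_I)\le C\big\{e^{-cm}+e^{-c(u/u_h)^2}+\pi_z(u)\lambda^{-q}\max(1,u/u_h)^q\big\}. \tag{5.2}$$
By (3.2),
$$\pi_z(u)\le Cuh|z|^{-1-\alpha}\quad\text{if }u\le c_1|z|. \tag{5.3}$$
We choose $u$ according to the starting point $z$. Let $z_0=c_1|x_0|/\epsilon$.

Suppose first that $|z|>z_0$. Take $u=\min(c_1z_0,Ku_h\sqrt\ell)$ with $K$ a large constant. The second term in (5.2) is at most $n^{-\rho p}+\exp\{-c(h/h_0)^{2\rho+1}\}$. By (5.3), the third is at most
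$$C\epsilon^{1+\alpha}u_h\,h\,\lambda^{-q}\ell^{(q+1)/2}\le C\epsilon^{1+\alpha}u_h\lambda^{1-q},$$
because $h/\lambda\le h_1$ and $h_1$ is a negative power of $n$.

Suppose next that $|z|\le z_0$. Take
$$x=\max(\lambda,|z|/u_h),\qquad u=c_1u_h\,x^{(\alpha-1)/(2q)}.$$
Then $\pi_z(u)\le C(\lambda/x)^\alpha$. This is trivial if $x=\lambda$. Otherwise $|z|=xu_h$ and $u\le c_1|z|$, and it follows from (5.3) and $h\le(\lambda u_h)^\alpha$. So the third term in (5.2) is at most $C\lambda^{\alpha-q}x^{-(1+\alpha)/2}$. The second term obeys the same bound, since it decays faster than any power of $x$, and $x\ge\lambda$.

As $\alpha>1$, we have $\int x^{-(1+\alpha)/2}dz\le Cu_h$. By (3.2), the law of $Y$ at the left end of $I$ has density at most $C\epsilon^{1+\alpha}$ on $[-z_0,z_0]$. (For the first block it puts no mass there.) Integrating over $z$ in both cases, we obtain
$$P(F_I)\le C\big\{e^{-cnh}+n^{-\rho p}+e^{-c(h/h_0)^{2\rho+1}}+\epsilon^{1+\alpha}u_h\lambda^{-\rho p-1}\big\}. \tag{5.4}$$

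Since $\mathcal H$ is a geometric progression, the first three terms of (5.4) contribute at most $C(n^{-\rho p}+h_0^{\rho p})$ to (5.1). The fourth contributes at most
$$C\epsilon^{1+\alpha}N^{-1/2}\sum_{h\in\mathcal H,\ h\ge h_0}h^{\rho(p-p_0)}\min(1,h_1/h)^{\rho p+1}.$$
If $p<p_0$, this is at most $C\epsilon^{1+\alpha}N^{-1/2}h_0^{\rho(p-p_0)}=C\epsilon^\alpha h_0^{\rho p}$. If $p=p_0$, the sum has at most $C\ell$ terms, each at most one. If $p>p_0$, the sum is at most $Ch_1^{\rho(p-p_0)}=CN^{1/2}\zeta_p$. This proves the bound for $\hat\theta$.

Finally, $|\hat\theta|\le L$ implies
$$|\hat J(t)-J(t)|\le C\Big(|\hat\theta(t)-\theta(t)|+\int_0^1|\hat\theta(s)-\theta(s)|\,ds\Big), \tag{5.5}$$
and Jensen's inequality gives the bound for $\hat J$. ∎

**Proof of Theorem 4.2:** Constants may now depend on $t$. Let $P_\theta$ be the law of the sample. For every event $B$,
$$E_\theta\big(|S-\theta(t)|^p;B\big)+E_\vartheta\big(|S-\vartheta(t)|^p;B\big)\ge2^{-p}|\theta(t)-\vartheta(t)|^p\,(P_\theta\wedge P_\vartheta)(B). \tag{5.6}$$
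If $\theta=\vartheta$ outside a grid interval $[s,s']$, and $B$ depends only on the observations in $(s,s']$, the Markov property gives
$$(P_\theta\wedge P_\vartheta)(B)=E_\theta\big[(P^\theta_{Y_s}\wedge P^\vartheta_{Y_s})(B)\big]. \tag{5.7}$$
Fix a smooth function $0\le\phi\le1$ with support in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Below, $\kappa>0$ is a sufficiently small constant. We treat the three terms of (4.2) in turn.

*First term.* Compare $0$ with $\vartheta(s)=\kappa n^{-\rho}\cos(2\pi n(s-t))$, which belongs to $\Theta$. Both functions give $a_i=1$, and their values of $\log\sigma_i$ differ by at most $\kappa/n$. By Lemma 2.1(b), $\mathrm{Hel}^2(P_0,P_\vartheta)\le C\kappa^2$. Now (2.1) and (5.6) give the lower bound $cn^{-\rho p}$.

*Second term.* We may assume that $h_0\ge1/n$. Compare $0$ with $\vartheta=\kappa h_0^\rho\phi((\cdot-t)/h_0)\in\Theta$. These functions agree outside a grid interval $[s,s']$ of length at most $4h_0$. Put $u=(1+|x_0|)/\epsilon$. Lemma 3.4 gives $\mathrm{TV}(P_z^0,P_z^\vartheta)\le1/2$ for $|z|\le u$, and $P_0(|Y_s|\le u)\ge P(|Z_1|\le1)$. By (5.6) and (5.7), the maximal risk is at least $ch_0^{\rho p}$.

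*Third term.* Let $p\ge p_0$ and $|\beta|<1$. We may assume that $n$ is large, since for bounded $n$ the first term has the order of $\psi_p$. Let
$$\mathcal H'=\{h\in\mathcal H:N^{-1/(2\rho+1)}\le h\le h_1\}.$$
This set has at least $c\ell$ elements, the largest of which is at least $h_1/2$. Its elements satisfy $h^{1/\alpha}\le u_h\le1$. For $\omega\in\{0,1\}^{\mathcal H'}$, put
$$\theta_\omega(s)=\kappa\sum_{h\in\mathcal H'}\omega_hh^\rho\phi((s-t)/h).$$
These functions belong to $\Theta$. Indeed, if $\gamma<1$, an increment of $\theta_\omega^{(j)}$ over a distance $d$ is at most $C\kappa\sum_h\min(h^\gamma,h^{\gamma-1}d)\le C\kappa d^\gamma$. If $\gamma=1$, the derivatives of order $j+1$ of the summands are bounded by $C\kappa$ and vanish outside the disjoint sets $\{h/2<|s-t|<h\}$.

Let $t'$ be the first grid point not less than $t$. The events
$$B_h=\{u_h\le Y_{t'}<\sqrt2\,u_h\},\qquad h\in\mathcal H',$$
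are disjoint, because $u_h/u_{2h}>\sqrt2$. Let $\omega^h$ be $\omega$ with its coordinate $h$ changed. The functions $\theta_\omega$ and $\theta_{\omega^h}$ agree outside $[s,s']$, where $s=t'-2h\ge t/2$ and $s'=\min(1,t'+h)$.

Under $\theta_\omega$, consider the starting points $z$ with $a_{s,t'}z\in[u_h,1.2u_h]$. By (3.3), $Y_s$ falls in this set with probability at least $c\epsilon^{1+\alpha}u_h$. Since $\sigma_{s,t'}\le2e^Lu_h$, for such $z$ we have
$$P_z^{\theta_\omega}(B_h)\ge P(0\le Z_1\le e^{-L}/10)=:2\eta.$$
Lemma 3.4 applies with this $\eta$, with $u=3e^Lu_h$ and with $\delta=\kappa h^\rho$, because $N(s'-s)\delta^2u^2\le C\kappa^2$. By (2.1) and (5.7),
$$(P_{\theta_\omega}\wedge P_{\theta_{\omega^h}})(B_h)\ge c\epsilon^{1+\alpha}u_h.$$
Average the risk over $\omega$, bound it below by the sum of its parts on the disjoint events $B_h$, and use (5.6) for each pair $\omega,\omega^h$. This gives
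$$\sup_{\theta\in\Theta}E_\theta|S-\theta(t)|^p\ge c\epsilon^{1+\alpha}\sum_{h\in\mathcal H'}h^{\rho p}u_h=c\epsilon^{1+\alpha}N^{-1/2}\sum_{h\in\mathcal H'}h^{\rho(p-p_0)}\ge c\epsilon^{1+\alpha}\zeta_p .$$

In every pair compared above, either one function is zero, or both are nonnegative and one dominates the other. The two values of $J(t)$ therefore differ by at least $|x_0|e^{-L}|\theta(t)-\vartheta(t)|$, and the same proof applies to $J(t)$. ∎

**Proof of Theorem 4.3:** Since $1<p_0$, Theorems 4.1 and 4.2 give the order $\psi_1(n,\epsilon)$. Substituting $\epsilon=n_\epsilon^{-(\rho+1-1/\alpha)}$ proves (a). Along $n=4,8,16,\dots$ the numbers $\psi_1(n,\epsilon)$ are summable. Along this sequence, almost surely, $\hat\theta(t)\to\theta(t)$ for all rational $t$. These limits determine the continuous function $\theta$, and hence $J$. ∎

## 6 Uniform estimation of the Multiplier $\theta(\cdot)$

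We now construct a second estimator, for the loss $\|\cdot\|^p$. It uses $\epsilon$ and the bounds $k$ and $L$, but not $\rho$. We first bound its risk and then prove a matching lower bound.

The rate is expressed through
$$h_2=\Big(\frac{\ell^{1+2/\alpha}}N\Big)^{\frac1{2\rho+1+2/\alpha}},\qquad\chi(u)=\frac{\ell}{n\log(1+b(u))},\qquad b(u)=\frac\ell n\Big(\frac{Nu^2}\ell\Big)^{\frac1{2\rho+1}}. \tag{6.1}$$
The function $\chi$ is decreasing. It has the order $(\ell/(Nu^2))^{1/(2\rho+1)}$ as long as this quantity is at least $\ell/n$. Put
$$\Psi(h,u)=nh\log(1+h^{2\rho}n^{2/\alpha-2}u^2),$$
and note that $\Psi(h,u)/h$ increases with $h$. At $h=\chi(u)$, the argument of the logarithm is $1+b\,(b/\log(1+b))^{2\rho}$ with $b=b(u)$. From $1\le b/\log(1+b)\le1+b$ we get
$$\ell\le\Psi(\chi(u),u)\le(2\rho+1)\ell,\qquad\chi(1)\le\frac\ell n+\Big(\frac\ell N\Big)^{\frac1{2\rho+1}}\le Ch_2 . \tag{6.2}$$
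In the last step we used $h_2\ge n^{-1/2}\ge\ell/n$.

**The estimator.** Let $\Lambda=A\ell$, where the constant $A\ge1$ is chosen below. For $h>0$, define
$$\delta_h'=N^{-1/2}(\Lambda/h)^{1/2+1/\alpha},\qquad\delta_h''=n^{1-1/\alpha}\big(e^{\Lambda/(nh)}-1\big)^{1/2}/\,\underline Y,\qquad\delta_h=\min(\delta_h',\delta_h'').$$
These tolerances decrease with $h$. Call $h\in\mathcal H$ *admissible* if $Dh\le1$ and $\delta_h\le1$. Let $\mathcal C$ be the set of continuous $\vartheta$ with $\|\vartheta\|\le L$ that fit every block of every admissible length $h$ with tolerance $\delta_h$. Put
$$\Gamma(\vartheta)=\min_{h\text{ admissible}}\Big\{\delta_h+\sup_{|W|=Dh}d_W(\vartheta)\Big\}.$$
Fix a dense sequence in the ball of radius $L$ of $C[0,1]$. Let $\tilde\theta$ be its first member in $\mathcal C$ with $\Gamma(\tilde\theta)<2\inf_{\mathcal C}\Gamma$. If no length is admissible or $\mathcal C$ is empty, put $\tilde\theta=0$. In all other cases such a member exists, because $\mathcal C$ is relatively open and $\Gamma$ is continuous with a positive infimum. Define $\tilde J$ from $\tilde\theta$ as in (4.1).

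**The upper bound.** Consider a block of length $h$. If $\delta_h'\le1$, then $\Lambda/h\le N\le n$, so $m\ge\Lambda$. With $u=(h/\Lambda)^{1/\alpha}$ we have $hu^{-\alpha}=Nh\delta_h'^2u^2=\Lambda$. By Lemmas 3.1 and 3.3(a), $\theta$ fails to fit the block with tolerance $\delta_h'$ with probability at most $Ce^{-c\Lambda}$. Next apply Lemma 3.3(b) with $v^2=e^{\Lambda/m}-1$. The probability that $\delta_h''\le1$ and $\theta$ fails to fit with tolerance $\delta_h''$ is at most $2e^{-c\Lambda}$. Summing over the blocks, we can choose $A$, depending only on $\alpha,\beta,L,k,p$, so that
$$P(\theta\notin\mathcal C)\le Cn^{1-cA}\le Cn^{-(k+1)p}\le Cn^{-\rho p}. \tag{6.3}$$

Suppose that $\theta\in\mathcal C$, and let $h_*=A\min(h_2,\chi(\underline Y))$. At $h=Ah_2$ we have $\delta_h'=h_2^\rho\le h^\rho$. At $h=A\chi(\underline Y)$, (6.2) gives $\Psi(h,\underline Y)\ge\Lambda$, which is the inequality $\delta_h''\le h^\rho$. Hence $\delta_h\le h^\rho$ for all $h\ge h_*$.

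Let $h$ be the smallest of $1/n,2/n,4/n,\dots$ that is at least $h_*$. If $Dh\le1$, then $h$ is admissible and $\Gamma(\theta)\le Ch^\rho$. Apply Lemma 3.2 at the smaller of the two lengths that attain $\Gamma(\theta)$ and $\Gamma(\tilde\theta)$. The supremum in the definition of $\Gamma$ increases with the length, so
$$\|\tilde\theta-\theta\|\le C\{\Gamma(\theta)+\Gamma(\tilde\theta)\}\le3C\,\Gamma(\theta).$$
If $Dh>1$, we use $\|\tilde\theta-\theta\|\le2L$. In both cases the error is at most $C(h_*+1/n)^\rho$. Together with (6.3), this gives
$$E\|\tilde\theta-\theta\|^p\le Cn^{-\rho p}+CE\min(h_2,\chi(\underline Y))^{\rho p}. \tag{6.4}$$

Let $\bar u=c_1^2|x_0|/\epsilon$. If $\bar u\le1$, then $\epsilon\ge c$ and the last expectation is at most $C\epsilon^{1+\alpha}h_2^{\rho p}$. Suppose that $\bar u>1$, and let $1\le u\le\bar u$. Given the past up to the first grid point at which $|Y|<u$, (3.1) shows that the terminal value satisfies $|Y_1|\le2e^Lu$ with probability at least $P(|Z_1|\le1)$. By (3.2),
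$$P(\underline Y<u)\le CP(|Y_1|\le2e^Lu)\le C\epsilon^{1+\alpha}u.$$
The last expectation in (6.4) is therefore at most
$$C\epsilon^{1+\alpha}h_2^{\rho p}+C\epsilon^{1+\alpha}\sum_{u\in\{1,2,4,\dots\},\ u<\bar u}u\,\chi(u)^{\rho p}+\chi(\bar u)^{\rho p}.$$
Since $b/\{(1+b)\log(1+b)\}$ decreases in $b$, $\log\chi(u)$ is a convex function of $\log u$. So $u^2\chi(u)^{\rho p}$ attains its maximum over $[1,\bar u]$ at an endpoint, and the sum is at most $2\{\chi(1)^{\rho p}+\bar u^2\chi(\bar u)^{\rho p}\}$. Moreover $\epsilon^{1+\alpha}\bar u^2\le C$, and $\chi(\bar u)\le C\chi(1/\epsilon)$ by concavity of $\log(1+b)$. Using (6.2), we conclude that
$$\sup_{\theta\in\Theta}E_\theta\|\tilde\theta-\theta\|^p\le C\big\{n^{-\rho p}+\chi(1/\epsilon)^{\rho p}+\epsilon^{1+\alpha}h_2^{\rho p}\big\}. \tag{6.5}$$
As in (5.5), the same bound holds for $\tilde J$.

**The lower bound.** From now on $|\beta|<1$. The term $n^{-\rho p}$ is supplied by Theorem 4.2. For the other two terms we may thus assume that $n$ is large.

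**Lemma 6.1:** *Consider a grid interval of length $h=m/n$, where $m\ge1$ is any integer. If $\|\vartheta\|\le\min(L,h^\rho)$ and $u\ge\max(|z|,n^{-1/\alpha})$, then the total mass of $P_z^0\wedge P_z^\vartheta$ is at least*
$$\exp\{-C(1+hu^{-\alpha}+\Psi(h,u))\}.$$

**Proof:** A minimum of products is at least the product of the minima. We may therefore cut the interval into pieces and multiply lower bounds for the common mass of the paths that start and end a piece in $[-u,u]$. Put $v=h^\rho n^{1/\alpha-1}u$, so that $\Psi(h,u)=m\log(1+v^2)$. Let
$$2\eta=\min\{P(0\le Z_1\le1),P(-1\le Z_1\le0)\},\qquad\Delta=\Delta(\eta).$$

If $v^2\le\Delta$, use $\lceil m/d\rceil$ pieces of at most $d=\lfloor\min(nu^\alpha,\Delta/v^2)\rfloor\ge1$ steps. Under the zero multiplier, a piece started in $[-u,u]$ ends there with probability at least $2\eta$. By Lemma 3.4 and (2.1), each piece contributes a factor of at least $\eta$. The number of pieces is at most $1+2hu^{-\alpha}+2mv^2/\Delta$, and $mv^2\le C\Psi(h,u)$.

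If $v^2>\Delta$, use single steps. From a state $|y|\le u$, the interval of length $n^{-1/\alpha}$ that starts at $y$ and points towards the origin lies in $[-u,u]$. On this interval both transition densities are at least $cn^{1/\alpha}(1+v)^{-1-\alpha}$, by (3.1) and the lower bound for $f$. So each step contributes a factor of at least $c(1+v)^{-1-\alpha}\ge(1+v^2)^{-C}$. ∎

Let $h=m/n$ and $M=\lfloor1/h\rfloor$. Let $\omega_1,\dots,\omega_M$ be independent and uniform on $\{0,1\}$, and put
$$\theta_\omega(s)=\kappa h^\rho\sum_{r=1}^M\omega_r\,\phi(2s/h-2r+1).$$
For small $\kappa$ these functions belong to $\Theta$. Distinct ones are $\kappa h^\rho$ apart in the uniform norm, and their trends are at least $|x_0|\kappa h^\rho$ apart. Let $\mathbb P$ be the joint law of $\omega$ and the data, and let $\mathcal G_r$ be generated by the observations up to time $rh$.

Let $g_r^0,g_r^1$ be the two conditional densities of the observations in $((r-1)h,rh]$, evaluated at the data. The likelihood is $\prod_rg_r^{\omega_r}$. Given the data, the $\omega_r$ are therefore independent, and no value of $\omega$ has probability larger than $\prod_r(1-\nu_r)$, where
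$$\nu_r=\min(g_r^0,g_r^1)/(g_r^0+g_r^1).$$
Moreover $\mathbb E(\nu_r\mid\mathcal G_{r-1})=O_r/2$, where $O_r$ is the total mass in Lemma 6.1 for the $r$-th bump and $z=Y_{(r-1)h}$.

Fix $r_0\ge0$ and $B\in\mathcal G_{r_0}$, and put
$$\Sigma=\sum_{r>r_0}O_r,\qquad\Pi=\prod_{r>r_0}(1-\nu_r).$$
Successive conditioning and the inequality $(1-x)e^x\le1$ give $\mathbb E(\Pi e^{\Sigma/2}\mid\mathcal G_{r_0})\le1$. Hence, for any estimator $S$ of the function $\theta$ and any $x>0$,
$$\mathbb P(\|S-\theta_\omega\|\ge\kappa h^\rho/2)\ge\mathbb E(1-\Pi;\,B,\ \Sigma\ge x)\ge\mathbb P(B,\ \Sigma\ge x)-e^{-x/2}\,\mathbb P(B). \tag{6.6}$$
The same holds for the trend, with $|x_0|\kappa$ in place of $\kappa$. We apply (6.6) twice. Below, $\mu\in(0,1)$ is a small constant, and the constants in the bounds for $\Sigma$ do not depend on it.

First take $m=\lfloor\mu n\chi(1/\epsilon)\rfloor$. If $m=0$, then $\chi(1/\epsilon)\le1/(\mu n)$ and there is nothing to prove. Otherwise let $r_0=0$ and let $B$ be the whole space. By (3.4) there is a constant $K\ge1$ such that $\sup_t|Y_t|\le u:=K/\epsilon$ with probability at least $1/2$. We have $hu^{-\alpha}\le1$ and, by (6.2),
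$$\Psi(h,u)\le K^2\Psi(h,1/\epsilon)\le K^2(2\rho+1)\mu\ell,\qquad h\le\chi(1)\le Ch_2.$$
By Lemma 6.1, with probability at least $1/2$ we have $\Sigma\ge cn^{-C\mu}/h_2$. For small $\mu$ this tends to infinity with $n$, uniformly in $\epsilon$. By (6.6), the maximal risk is at least $c\chi(1/\epsilon)^{\rho p}$.

Next take $m=\lfloor\mu nh_2\rfloor$ and $u=(h_2/\ell)^{1/\alpha}\in[n^{-1/\alpha},1]$. Then
$$hu^{-\alpha}\le\mu\ell,\qquad\Psi(h,u)\le Nh^{2\rho+1}u^2\le\mu\ell .$$
Let $r_0=\lfloor M/3\rfloor$ and $B=\{|Y_{r_0h}|\le1\}$. By (3.3), $\mathbb P(B)\ge c\epsilon^{1+\alpha}$. By Lemma 6.1,
$$\Sigma\ge cn^{-C\mu}U,\qquad U=\#\{r:2M/3\le r<M,\ |Y_{rh}|\le u\}.$$
Condition on $\omega$ and $\mathcal G_{r_0}$. On $B$, (3.2) and (3.3) give
$$cMu\le\mathbb EU\le CMu,\qquad\mathbb EU^2\le(\mathbb EU)\Big(1+Cu\sum_{r=1}^M(rh)^{-1/\alpha}\Big)\le CMu(1+Mu),$$
where we used $\alpha>1$. For the same reason,
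$$Mu\ge ch_2^{1/\alpha-1}\ell^{-1/\alpha}\ge cn^{c'}$$
for some $c'>0$ that does not depend on $\mu$. By the Paley–Zygmund inequality, $U\ge cMu$ with conditional probability at least $c$. Thus
$$\mathbb P(B,\ \Sigma\ge cn^{c'-C\mu})\ge c\,\mathbb P(B).$$
For small $\mu$ and large $n$, (6.6) shows that the error is at least $ch_2^\rho$ with probability at least $c\epsilon^{1+\alpha}$. The maximal risk is therefore at least $c\epsilon^{1+\alpha}h_2^{\rho p}$.

Together with (6.5), these bounds prove the following theorem.

**Theorem 6.1:** *Let $p\ge1$ and $0<\rho\le k+1$. With $\chi$ as in (6.1), put*
$$\psi_p^*(n,\epsilon)=n^{-\rho p}+\chi(1/\epsilon)^{\rho p}+\epsilon^{1+\alpha}\Big(\frac{(\log n)^{1+2/\alpha}}{n^{2/\alpha-1}}\Big)^{\frac{\rho p}{2\rho+1+2/\alpha}}.$$
*The estimators $\tilde\theta$ and $\tilde J$ do not depend on $\rho$, and for all $n\ge3$ and $0<\epsilon\le1$,*
$$\sup_{\theta\in\Theta_\rho(L)}E_\theta\big(\|\tilde\theta-\theta\|^p+\|\tilde J-J\|^p\big)\le C\psi_p^*(n,\epsilon).$$
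*If $|\beta|<1$, then every estimator $S$ based on $X_{t_0},\dots,X_{t_n}$ satisfies*
$$\sup_{\theta\in\Theta_\rho(L)}E_\theta\|S-\theta\|^p\ge c\,\psi_p^*(n,\epsilon),\qquad\sup_{\theta\in\Theta_\rho(L)}E_\theta\|S-J\|^p\ge c\,\psi_p^*(n,\epsilon).$$
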